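# Continuity and approximability of competitive spectral radii without positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players take turns appending matrices from compact sets to a product. One tries to lower its growth rate and the other to raise it. The value of this game is the competitive spectral radius. Under positivity assumptions, Akian, Gaubert, Marchesini and Morris proved that it is Lipschitz continuous and can be approximated within $h$ in $O(h^{-2d})$ operations, where $d$ is the dimension. For arbitrary real matrices, we give a necessary and sufficient condition for continuity, and an algorithm of cost $O(h^{-d^2})$ which converges at every point of continuity. Under a multicone condition covering both their small cone assumption and 1-domination, we prove Lipschitz continuity and reduce the cost to $O(h^{-d})$. Under the strong exponential time hypothesis, the exponents $d^2$ and $d$ cannot be brought below $\lfloor d^2/4\rfloor$ and $d-1$. The main tool is an exact reduction to games played on flags.

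## I. Introduction

### A. Motivation

In the *matrix multiplication game* of Asarin et al. [1], Min and Max alternately pick real $d\times d$ matrices $A_n\in\mathcal A$ and $B_n\in\mathcal B$, with perfect information, and Min pays
$$\limsup_{n\to\infty}\|A_1B_1\cdots A_nB_n\|^{1/n}.$$
We denote the value by $r(\mathcal A,\mathcal B)$. Up to a logarithm, it is the *competitive spectral radius* of [2]. The one-player cases are the joint and the lower spectral radius. In general, $r$ is neither continuous [3, Example 1.1] nor computable [1].

Akian, Gaubert, Marchesini and Morris [4] obtained positive results for matrices preserving a convex cone. They showed that $\log r$ is Lipschitz for perturbations that stay in one part of the cone of positive operators. For nonnegative matrices, this means that the zero pattern is fixed. When a second, "small" cone is preserved, they approximated $\log r$ within $O(h)$ in $O(|\mathcal A||\mathcal B|h^{-2d})$ operations. They asked whether continuity extends to 1-dominated families, what happens for more general families, and whether the costly interpolation step of their algorithm can be avoided.

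### B. Contributions

We address these three questions. Our starting point is the identity $r=\max_w r_w$, where $r_w$ is the growth rate in a game whose state is a flag and whose payoff is a weighted product of volumes (Theorem II.3). It holds for all compact sets of matrices, singular ones included. The compact space of flags then takes over the role of the invariant cone.

We determine the lower semicontinuous envelope of $r$, and hence **all its points of continuity** (Theorem III.2). Every discontinuity can be produced by letting Min compose his matrices with small rotations. We prove that $r$ is **locally Lipschitz under 1-domination** (Corollary III.5). Moreover, the pairs at which $r$ satisfies a pointwise Lipschitz estimate are dense (Theorem III.7).

For arbitrary matrices, we approximate $r$ with backward error $h$ in $O(|\mathcal A||\mathcal B|h^{-d^2})$ operations (Theorem IV.2). For invertible matrices, we also obtain certified intervals, which shrink to $r$ at every point of continuity. Under the small cone assumption of [4], or under 1-domination, we **lower the exponent from $2d$ to $d$** (Theorem IV.4). Theorem IV.5 gives the conditional lower bounds $\lfloor d^2/4\rfloor$ and $d-1$ for the two exponents.

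Section II contains the reduction to flags. Sections III and IV deal with continuity and approximation. Section V solves a class of games explicitly.

### C. Related works

Besides [4], the closest work is that of Bochi and Morris [3] on the lower spectral radius of invertible matrices. They proved Lipschitz continuity under 1-domination and characterized the points of continuity through the least index of domination. They also used small rotations to create discontinuities in dimension two. Our criterion is variational, and less explicit than theirs, but it allows two players and singular matrices. The direct two-player analogue of their criterion is false (Section V). Continuity of the lower spectral radius for nested convex cones is due to Jungers [5]. Our multicone estimate adapts the arguments of [3], [4].

A maximin formula over all 1-Lipschitz functions on the state space is proved in [2]. For a single nonexpansive map, Gaubert and Vigeral [6] showed that horofunctions suffice. Theorem II.3 is in this spirit. Its proof is a matrix version of Blackwell's reduction of approachability to half-spaces [7].

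Trajectories with small jumps on projective spaces are a classical tool [8], and the principle that robustness yields decidability appears in [9]. Our analysis of value iteration uses the cycle decomposition of Zwick and Paterson [10].

## II. The competitive spectral radius

### A. The matrix multiplication game

Throughout, $d\ge2$, vectors are rows, and $\|\cdot\|$ is the Euclidean or spectral norm. Singular values are written $\sigma_1\ge\dots\ge\sigma_d$, with $\sigma_{d+1}=0$. A *pair* $\Gamma=(\mathcal A,\mathcal B)$ consists of two nonempty compact subsets of $\mathbb R^{d\times d}$. It is *invertible* if all its matrices are. The distance between two pairs is the larger of the two Hausdorff distances.

The Shapley operator acts on nonnegative upper semicontinuous functions of a matrix, or of a vector, by
$$Sf(X)=\inf_{A\in\mathcal A}\max_{B\in\mathcal B}f(XAB).$$
It is monotone and positively homogeneous, and it preserves both continuity and upper semicontinuity. The number $S^nf(X)$ is the value of the $n$-turn game with payoff $f(XM)$, where $M=A_1B_1\cdots A_nB_n$. Hence an inequality between two payoffs, valid for all $M$, passes to the values.

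Put $s_n=(S^n\|\cdot\|)(I)$. Since $S^n\|\cdot\|\le s_n\|\cdot\|$, this sequence is submultiplicative, and we define
$$r(\Gamma)=\lim_n s_n^{1/n}=\inf_n s_n^{1/n}.$$
Each $s_n$ is continuous in $\Gamma$, so $r$ is upper semicontinuous. Remark II.1 confirms that $r$ is the value of the game, also for singular matrices.

### B. Gauges

Let $W$ be the set of *weights* $w_1\ge\dots\ge w_d\ge0$ with $\sum_iw_i=1$, and put $w_{d+1}=0$. Let $J_k(X)$ be the $k$-dimensional volume spanned by the first $k$ rows of $X$. With the convention $0^0=1$, set
$$\nu_w(X)=\prod_{k=1}^dJ_k(X)^{w_k-w_{k+1}}.$$
This function is continuous, homogeneous of degree one, at most $\|X\|$, and equal to $1$ on the orthogonal group $O(d)$. For lower triangular $L$, we have $\nu_w(L)=\prod_i|L_{ii}|^{w_i}$ and $\nu_w(LX)=\nu_w(L)\nu_w(X)$.

**Definition II.1.** A *gauge of weight $w$* is an upper semicontinuous function $\nu:\mathbb R^{d\times d}\to[0,\infty)$ such that $\nu(LX)=\nu_w(L)\nu(X)$ for all $X$ and all lower triangular $L$.

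Every matrix factors as $LQ$, with $Q\in O(d)$ and $L$ lower triangular with nonnegative diagonal. So an inequality between gauges of the same weight need only be checked on $O(d)$. There, a gauge depends only on the flag spanned by the successive rows. By compactness of $O(d)$, a gauge which is continuous on $O(d)$ is continuous everywhere.

Gauges of weight $w$ are stable under $S$, sums, positive multiples and infima. Put $m_n(w)=\max_{O(d)}S^n\nu_w$. Then $S^n\nu_w\le m_n(w)\nu_w$, so $m_n(w)$ is submultiplicative. Since $m_n(w)\le s_n$,
$$r_w:=\lim_n m_n(w)^{1/n}=\inf_n m_n(w)^{1/n}\le r.$$

### C. Characterizations of the competitive spectral radius

To reverse this inequality for some $w$, we use a Schatten quasi-norm with small exponent as a potential. For $p>0$ and $\delta\in(0,1)$, let
$$\Phi_p(X)=\Big(\sum_i\sigma_i(X)^p\Big)^{1/p},\qquad \nu_w^\delta(X)=\prod_k\max(J_k(X),\delta)^{w_k-w_{k+1}}.$$

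**Lemma II.2.** For all $\delta,\epsilon\in(0,1)$, there is $p>0$ with the following property. For every matrix $X$, there are $w\in W$ and $Q\in O(d)$ such that
$$\Phi_p(XM)\le e^\epsilon\,\Phi_p(X)\,\nu_w^\delta(QM)\qquad\text{whenever }\|M\|\le1 .$$

*Proof.* We may assume that $X$ has rank $m\ge1$. Take a singular value decomposition $X=UDQ$, with $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and set $w_i=\sigma_i^p/\sum_j\sigma_j^p$. For $i\le m$, put $t_i=\max(\sigma_i(XM)/\sigma_i,\delta)\in[\delta,1]$. Since $XM$ has rank at most $m$, and $e^y\le1+y+y^2$ for $y\le0$,
$$\frac{\Phi_p(XM)^p}{\Phi_p(X)^p}\le\sum_{i\le m}w_it_i^p\le1+p\sum_{i\le m}w_i\log t_i+p^2\log^2\delta .$$
Taking logarithms and summing by parts gives
$$\log\frac{\Phi_p(XM)}{\Phi_p(X)}\le\sum_{k\le m}(w_k-w_{k+1})\log(t_1\cdots t_k)+p\log^2\delta.\tag{1}$$

The exterior power $\wedge^kD$ is diagonal. Its first entry is $\sigma_1\cdots\sigma_k$, and the others are at most $\sigma_1\cdots\sigma_{k-1}\sigma_{k+1}$. The matrix $\wedge^k(QM)$ has norm at most $1$, and its first row has norm $J_k(QM)$. Hence
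$$\prod_{i\le k}\frac{\sigma_i(XM)}{\sigma_i}=\frac{\|\wedge^k(DQM)\|}{\sigma_1\cdots\sigma_k}\le J_k(QM)+\frac{\sigma_{k+1}}{\sigma_k}.$$
The product $t_1\cdots t_k$ either equals the left side or is at most $\delta$. Put $\tau=\epsilon\delta/2$ and $j_k=\log\max(J_k(QM),\delta)$. There are two cases.

- If $\sigma_{k+1}\le\tau\sigma_k$, then $\log(t_1\cdots t_k)\le j_k+\epsilon/2$.
- Otherwise, $w_k-w_{k+1}\le1-\tau^p$, and $\log(t_1\cdots t_k)\le0\le j_k+|\log\delta|$.

As $\sum_k(w_k-w_{k+1})\le1$, the right side of (1) is at most
$$\log\nu_w^\delta(QM)+\epsilon/2+d(1-\tau^p)|\log\delta|+p\log^2\delta .$$
The last two terms do not depend on $X$ or $M$, and they tend to $0$ with $p$. ∎

**Theorem II.3 (Reduction to flags).** For every pair,
$$r=\max_{w\in W}r_w=\max\{\lambda\ge0\mid S\nu\ge\lambda\nu\text{ for some nonzero gauge }\nu\}.$$

*Proof.* By scaling, assume that all matrices of the pair have norm at most $1$. Fix $n$ and $\delta$, and let $a$ be the maximum of the continuous function $(w,Q)\mapsto S^n\nu_w^\delta(Q)$ on $W\times O(d)$. Lemma II.2 gives $S^n\Phi_p\le e^\epsilon a\,\Phi_p$. Iterating, and using $\|\cdot\|\le\Phi_p$, we obtain $r^n\le e^\epsilon a$. Since $\epsilon$ is arbitrary, the compact set
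$$\{(w,Q)\in W\times O(d)\mid S^n\nu_w^\delta(Q)\ge r^n\}$$
is nonempty.

These sets decrease as $\delta\downarrow0$. For fixed $w$, we have $\nu_w^\delta\downarrow\nu_w$ uniformly on bounded sets, so their intersection is $\{(w,Q)\mid S^n\nu_w(Q)\ge r^n\}$. Its projection $E_n=\{w\mid m_n(w)\ge r^n\}$ is therefore compact and nonempty. Submultiplicativity gives $E_{2n}\subset E_n$. Any $w\in\bigcap_jE_{2^j}$ satisfies $r_w\ge r$, which proves the first equality.

Suppose now that $S\nu\ge\lambda\nu$ for a nonzero gauge. Normalize it so that $\max_{O(d)}\nu=\nu(Q)=1$. Then $\nu\le\|\cdot\|$, so $\lambda^n\le S^n\nu(Q)\le s_n$, and $\lambda\le r$.

It remains to attain $\lambda=r$, and we may assume $r>0$. Choose $w$ with $r_w=r$, and consider the monotone operators
$$H_{\lambda,\epsilon}\nu=\min(\nu_w,\ \lambda^{-1}S\nu+\epsilon\nu_w).$$
Their iterates at $\nu_w$ form nonincreasing sequences of continuous gauges. We claim that $\mu_n=H_{r,0}^n\nu_w$ takes the value $1$ on $O(d)$.

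If not, then by continuity in $(\lambda,\epsilon)$, the gauge $\mu=H_{\lambda,\epsilon}^n\nu_w$ is less than $1$ on $O(d)$ for some $\lambda\in(0,r)$ and $\epsilon\in(0,1)$. From $H_{\lambda,\epsilon}\mu\le\mu<1$ on $O(d)$, we get $S\mu\le\lambda\mu$. Since $\epsilon\nu_w\le\mu\le\nu_w$, this gives $m_j(w)\le\lambda^j/\epsilon$ for all $j$, contradicting $r_w=r$.

By compactness, the gauge $\nu=\inf_n\mu_n$ also takes the value $1$ on $O(d)$. We have $S\mu_n\ge r\mu_{n+1}\ge r\nu$. So, for any $X$ and $A\in\mathcal A$, the nested compact sets $\{B\in\mathcal B\mid\mu_n(XAB)\ge r\nu(X)\}$ are nonempty. A common point satisfies $\nu(XAB)\ge r\nu(X)$. Thus $S\nu\ge r\nu$. ∎

*Remark II.1.* Min guarantees $s_n^{1/n}$ by repeating an optimal $n$-turn strategy. With $\nu$ as above and $\nu(Q)=1$, Max can keep $\nu(QA_1B_1\cdots A_nB_n)\ge r^n$ for all $n$. Hence $r$ is the value of the game.

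## III. Continuity of the competitive spectral radius

### A. The general criterion

Let $\mathcal R_h=\{R\in O(d)\mid\|R-I\|\le h\}$, so that $\mathcal R_h\mathcal R_{h'}\subset\mathcal R_{h+h'}$. The *support* of a gauge $\nu$ is the closure of $\{Q\in O(d)\mid\nu(Q)>0\}$.

**Definition III.1.** A *strict certificate* for $\lambda>0$ is a nonzero continuous gauge $\nu$ such that $S\nu>\lambda\nu$ at every point of its support.

In particular, from any flag of the support, Max can answer every move of Min so as to return to the interior of the support. Thus the support is a strictly invariant region, in the sense that Max is able to enforce its invariance.

**Theorem III.2 (Points of continuity).** For every pair $\Gamma=(\mathcal A,\mathcal B)$,
$$\liminf_{\Gamma'\to\Gamma}r(\Gamma')=\lim_{h\downarrow0}r(\mathcal R_h\mathcal A,\mathcal B)=\sup\{\lambda>0\mid\lambda\text{ has a strict certificate}\},$$
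where $\sup\emptyset=0$. Consequently, $r$ is continuous at $\Gamma$ if and only if every $\lambda\in(0,r(\Gamma))$ has a strict certificate.

*Proof.* The middle limit exists by monotonicity. It is at least the left side, since $(\mathcal R_h\mathcal A,\mathcal B)\to\Gamma$.

Let $\nu$ be a strict certificate for $\lambda$, and let $S'$ be the Shapley operator of $\Gamma'$. As $\nu$ is uniformly continuous on bounded sets, $S'\nu\to S\nu$ uniformly on $O(d)$ when $\Gamma'\to\Gamma$. So, for $\Gamma'$ close to $\Gamma$, the inequality $S'\nu\ge\lambda\nu$ holds on the compact support of $\nu$. It is trivial on the rest of $O(d)$. Theorem II.3 gives $r(\Gamma')\ge\lambda$. Hence the left side is at least the right side.

Finally, let $h>0$ and $0<\lambda<r':=r(\mathcal R_h\mathcal A,\mathcal B)$. We construct a strict certificate for $\lambda$. Applied to $(\mathcal R_h\mathcal A,\mathcal B)$, Theorem II.3 provides a nonzero gauge $\mu$ with $S\mu(XR)\ge r'\mu(X)$ for all $X$ and all $R\in\mathcal R_h$. Here $S$ is still the operator of $\Gamma$. Thus, for $Q\in O(d)$,
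$$S\mu(Q)\ge r'\bar\mu(Q),\qquad\bar\mu(Q):=\max\{\mu(P)\mid P\in O(d),\ \|P-Q\|\le h\}.$$
Define
$$\nu(X)=\max_{R\in O(d)}\big(1-2\|R-I\|/h\big)_+\,\mu(XR).$$
This is a gauge, and $\nu\ge\mu$. On $O(d)$, it equals $\max_{P\in O(d)}(1-2\|P-Q\|/h)_+\,\mu(P)$, so it is Lipschitz there and at most $\bar\mu$. In particular, $\nu$ is continuous.

A point $Q$ of the support of $\nu$ is within $h/2$ of a point where $\nu>0$, and hence within $h$ of a point where $\mu>0$. Therefore $\bar\mu(Q)>0$, and
$$S\nu(Q)\ge S\mu(Q)\ge r'\bar\mu(Q)>\lambda\bar\mu(Q)\ge\lambda\nu(Q).$$
This proves the equalities. The last assertion follows from the upper semicontinuity of $r$. ∎

### B. The case of multicones

**Assumption III.1 (Nested multicones).** There are nonempty sets $K\subset C\subset\mathbb R^d\setminus\{0\}$, invariant under positive scaling, a unit vector $e$, and constants $\alpha,\delta>0$ such that:

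1. $|\langle x,e\rangle|\ge\alpha\|x\|$ for all $x\in C$;
2. $x+z\in C$ whenever $x\in K$ and $\|z\|\le\delta\|x\|$;
3. $CAB\subset C$ and $KAB\subset K$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

Neither convexity nor invertibility is required. For linear maps, the small cone assumption of [4] is the case where $C$ is the interior of a closed convex pointed cone and $K\cup\{0\}$ is a closed subcone. Put $\kappa=1/(\alpha\delta)$, and let $v_n(x)=(S^n\|\cdot\|)(x)$ for vectors $x$.

**Lemma III.3.** Under Assumption III.1, we have $r>0$. For all $n\ge0$, $x\in K$ and $y\in\mathbb R^d$,
$$\kappa^{-1}r^n\le\frac{v_n(x)}{\|x\|}\le\kappa r^n,\qquad v_n(y)\le\Big(1+\kappa\frac{\|y-x\|}{\|x\|}\Big)v_n(x).\tag{2}$$

*Proof.* Let $CM\subset C$ and $\|z\|\le\delta\|x\|$. The linear form $u\mapsto\langle uM,e\rangle$ does not vanish on the segment $[x-z,x+z]$, so its sign is constant there. Hence
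$$2\alpha\|zM\|\le|\langle(x+z)M,e\rangle|+|\langle(x-z)M,e\rangle|=2|\langle xM,e\rangle|\le2\|xM\|.$$
Thus $\|x\|\|M\|\le\kappa\|xM\|$. Passing to values gives the last inequality of (2), as well as $s_n/\kappa\le v_n(x)/\|x\|\le s_n$.

Since $K$ is invariant, the lower bound can be iterated, which yields $s_{jn}\ge(s_n/\kappa)^j$. So $r^n\le s_n\le\kappa r^n$, and the rest of (2) follows. No product $AB$ vanishes, so $r\ge s_1/\kappa>0$. ∎

**Theorem III.4.** Let $\Gamma,\Gamma'$ satisfy Assumption III.1 with the same $K,C,e,\alpha,\delta$, and let all their matrices have norm at most $\Lambda$. Then
$$|r(\Gamma)-r(\Gamma')|\le2\Lambda\kappa^3\operatorname{dist}(\Gamma,\Gamma').$$

*Proof.* Primes refer to $\Gamma'$. Put $\epsilon=2\Lambda\operatorname{dist}(\Gamma,\Gamma')$. Given $A\in\mathcal A$, choose a nearest $A'\in\mathcal A'$. Given $B'\in\mathcal B'$, choose a nearest $B\in\mathcal B$. Then $\|A'B'-AB\|\le\epsilon$. For $x\in K$, applying (2) at $xAB$ gives
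$$v_n(xA'B')\le v_n(xAB)+\kappa^2\epsilon r^n\|x\|.$$
Therefore $S'v_n\le(1+\kappa^3\epsilon/r)v_{n+1}$ on $K$. As $\Gamma'$ preserves $K$, induction gives $v_n'\le(1+\kappa^3\epsilon/r)^nv_n$ on $K$. By (2), $r'\le r+\kappa^3\epsilon$. Now exchange the two pairs. ∎

A compact set $\mathcal M\subset GL_d$ is *1-dominated* if the ratio $\sigma_2/\sigma_1$ of its products of length $n$ decays exponentially in $n$, uniformly. By [11, Theorem B], as stated in [3, Definition 1.1], this holds if and only if $C\mathcal M\subset\operatorname{int}C$ for some nonempty set $C$ which is closed in $\mathbb R^d\setminus\{0\}$, invariant under nonzero scaling, and disjoint from a hyperplane.

**Corollary III.5.** If $\Gamma$ is invertible and the set of products $\mathcal A\mathcal B$ is 1-dominated, then $r$ is Lipschitz on a neighbourhood of $\Gamma$.

*Proof.* Take $C$ as above, and $e$ normal to the hyperplane. The unit vectors of $C$ form a compact set, which gives $\alpha$. It also gives $\delta>0$ such that, for all pairs near $\Gamma$, every product $A'B'$ maps $C$ into
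$$K=\{x\in C\mid x+z\in C\text{ whenever }\|z\|\le\delta\|x\|\}.$$
Theorem III.4 applies. ∎

### C. Lipschitz estimates without multicones

Let $\mathcal G_\Lambda$ be the compact set of invertible matrices $M$ with $\|M\|,\|M^{-1}\|\le\Lambda$. The factorization $Y=LQ$ with positive diagonal is smooth on $GL_d$. So there is $c=c(d,\Lambda)$ such that, for $Y=LQ$ and $Y'=L'Q'$ in $\mathcal G_{\Lambda^2}$ and all $w\in W$,
$$\|Q-Q'\|\le c\|Y-Y'\|,\qquad|\log\nu_w(L)-\log\nu_w(L')|\le c\|Y-Y'\|.\tag{3}$$

**Lemma III.6.** Let $\Gamma_1,\Gamma_2$ be pairs in $\mathcal G_\Lambda$, let $\eta>0$, and put $\zeta=2c\Lambda\eta$. Suppose that every element of $\mathcal R_\zeta\mathcal A_1$ is within $\eta$ of $\mathcal A_2$, and that every element of $\mathcal B_2$ is within $\eta$ of $\mathcal B_1$. Then $r(\Gamma_2)\le e^\zeta r(\Gamma_1)$.

*Proof.* We show by induction that $S_2^n\nu_w(P)\le e^{n\zeta}S_1^n\nu_w(Q)$ for all $P,Q\in O(d)$ with $\|P-Q\|\le\zeta$. The case $n=0$ is trivial.

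Write $Q=PR$ with $R\in\mathcal R_\zeta$. Given $A_1$, choose $A_2$ within $\eta$ of $RA_1$. Given $B_2$, choose $B_1$ within $\eta$ of it. Then $\|PA_2B_2-QA_1B_1\|\le2\Lambda\eta$. By (3), the orthogonal factors of these two matrices are again within $\zeta$. The values of $\nu_w$ at their triangular factors differ by a factor at most $e^\zeta$. This proves the induction step.

Thus $r_w(\Gamma_2)\le e^\zeta r_w(\Gamma_1)$ for every $w$, and Theorem II.3 gives the result. ∎

**Theorem III.7.** Let $(\mathcal A,\mathcal B)$ be any invertible pair, and put $\Gamma_t=(\mathcal R_t\mathcal A,\mathcal B)$. For almost every $t>0$,
$$|r(\Gamma')-r(\Gamma_t)|=O(\operatorname{dist}(\Gamma',\Gamma_t))\qquad\text{as }\Gamma'\to\Gamma_t .$$
In particular, such an estimate holds at a dense set of pairs.

*Proof.* The function $\phi(t)=\log r(\Gamma_t)$ is finite and nonincreasing, hence differentiable almost everywhere. If $\eta=\operatorname{dist}(\Gamma',\Gamma_t)$ is small, all the matrices involved lie in a fixed $\mathcal G_\Lambda$. Applying Lemma III.6 to $(\Gamma',\Gamma_{t+\zeta})$ and to $(\Gamma_{t-\zeta},\Gamma')$ gives
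$$\phi(t+\zeta)-\zeta\le\log r(\Gamma')\le\phi(t-\zeta)+\zeta .$$
The estimate follows wherever $\phi$ is differentiable. Density follows because invertible pairs are dense. ∎

## IV. Approximating the competitive spectral radius

In this section, $\mathcal A$ and $\mathcal B$ are finite, $d$ is fixed, and $0<h<1$. As in [4], upper bounds count operations on real numbers, including evaluations of elementary functions.

### A. Arbitrary matrices

We call $\lambda$ a *backward $h$-approximation* of $r(\Gamma)$ if
$$r(\Gamma')-h\le\lambda\le r(\Gamma'')+h$$
for some pairs $\Gamma',\Gamma''$ within distance $h$ of $\Gamma$. Such approximations converge to $r(\Gamma)$ at every point of continuity. Their error is $O(h)$ wherever a pointwise Lipschitz estimate holds.

Scale the matrices to have norm at most $1$. Choose an $h$-dense, $h/2$-separated set $\mathcal Q_h\subset O(d)$, of size $N=O(h^{-d(d-1)/2})$. It can be built in $O(h^{-d(d-1)})$ operations, by greedily thinning the $h/2$-dense set given by a grid of Givens angles and signs.

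The numbers $\pi_k(w)=k(w_k-w_{k+1})$ identify $W$ with the probability simplex. Put $q=\lceil d/h\rceil$, and let $W_h$ consist of the $O(h^{1-d})$ weights for which every $q\pi_k(w)$ is an integer.

Fix a constant $\gamma\ge1$. For each $(Q,A,B)\in\mathcal Q_h\times\mathcal A\times\mathcal B$, fix a factorization $QAB=LQ'$ as in Section II, and put
$$\mathcal N(Q,A,B)=\{P\in\mathcal Q_h\mid\|P-Q'\|\le\gamma h\}.$$
This set is nonempty and has bounded size. For $f:\mathcal Q_h\to[0,\infty)$, define
$$G_w^+f(Q)=\min_A\max_B\ \nu_w(L)\max_{P\in\mathcal N(Q,A,B)}f(P).$$
Define $G_w^-$ in the same way, with a minimum over $P$.

> **Algorithm 1: Value iteration on flags.** Set $n=\lceil N/h\rceil$. For each $w\in W_h$ and each sign, apply $G_w^\pm$ $n$ times to the constant function $\mathbf 1$. Return
> $$\lambda^\pm=\max_{w\in W_h}\ \max_{Q\in\mathcal Q_h}\big[(G_w^\pm)^n\mathbf 1(Q)\big]^{1/n}.$$

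By submultiplicativity, the limit $g_w^\pm=\lim_j(\max(G_w^\pm)^j\mathbf 1)^{1/j}$ exists and equals the infimum over $j$.

**Lemma IV.1.** We have $\lambda^\pm\le\max_{w\in W_h}g_w^\pm+h$. Moreover, $\max_{w\in W_h}r_w\ge r-h$ for every pair, finite or not, whose matrices have norm at most $1$.

*Proof.* Write $G=G_w^\pm$ and $g=g_w^\pm$. The factors $\nu_w(L)$ lie in $[0,1]$. Suppose first that they are positive. After taking logarithms, $G$ describes a finite deterministic mean-payoff game. In such a game, Min has a positional strategy which is optimal from every state, and the value is the limit of the normalized finite-horizon values [12], [10].

Under this strategy, every cycle of turns has geometric mean at most $g$. A play of $n$ turns splits into cycles and fewer than $N$ other turns. Hence $\max G^n\mathbf 1\le g^{n-N}$. If some factors vanish, replace them by $\epsilon$ and let $\epsilon\downarrow0$. The bound persists because $g$ is an infimum of continuous functions of the factors. The first claim follows from $g^{1-N/n}\le g^{1-h}\le g+h$.

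For the second claim, take $w$ with $r_w=r$. There are integers $0\le n_k\le(q+d)\pi_k(w)$ with sum $q$. They define $w'\in W_h$ with $\pi_k(w')=n_k/q\le(1+h)\pi_k(w)$. Then $\nu_{w'}\ge\nu_w^{1+h}$ on the unit ball, so $r_{w'}\ge r^{1+h}\ge r-h$. ∎

**Theorem IV.2.** Algorithm 1 uses $O(|\mathcal A||\mathcal B|h^{-d^2})$ operations, with a constant depending only on $d$ and $\gamma$. Its output satisfies
$$r(\mathcal R_{\gamma h}\mathcal A,\mathcal B)-h\le\lambda^-\le\lambda^+\le r(\mathcal A,\mathcal B\mathcal R_{\gamma h})+h.$$
In particular, for $\gamma=1$, both $\lambda^-$ and $\lambda^+$ are backward $h$-approximations of $r$.

*Proof.* The sets $\mathcal N$ are computed once, in $O(|\mathcal A||\mathcal B|N^2)$ operations. There are $O(h^{1-d}\cdot N/h)$ iterations in all, each of cost $O(|\mathcal A||\mathcal B|N)$. Since $N^2h^{-d}=O(h^{-d^2})$, the complexity bound follows.

Let $S_+$ be the Shapley operator of $(\mathcal A,\mathcal B\mathcal R_{\gamma h})$. Each $P\in\mathcal N(Q,A,B)$ equals $Q'R$ for some $R\in\mathcal R_{\gamma h}$. So $\nu_w(L)\nu(P)=\nu(QABR)$ for every gauge $\nu$ of weight $w$. By induction, $(G_w^+)^j\mathbf 1\le S_+^j\nu_w$ on $\mathcal Q_h$. Hence $g_w^+\le r(\mathcal A,\mathcal B\mathcal R_{\gamma h})$, and Lemma IV.1 gives the upper bound.

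Let $S_-$ be the Shapley operator of $(\mathcal R_{\gamma h}\mathcal A,\mathcal B)$. We claim that $S_-^j\nu_w(P)\le(G_w^-)^j\mathbf 1(Q)$ whenever $P\in O(d)$, $Q\in\mathcal Q_h$ and $\|P-Q\|\le\gamma h$. This is clear for $j=0$. Since Min can rotate $P$ to $Q$,
$$S_-^{j+1}\nu_w(P)\le\min_A\max_B\ \nu_w(L)\,S_-^j\nu_w(Q').$$
The induction hypothesis applies to $Q'$ and each point of $\mathcal N(Q,A,B)$, which proves the claim. Taking $j=n$ gives $r_w(\mathcal R_{\gamma h}\mathcal A,\mathcal B)\le\lambda^-$ for all $w\in W_h$. Lemma IV.1 gives the lower bound. The middle inequality holds because $G_w^-\le G_w^+$. ∎

**Corollary IV.3 (Certified bounds).** Suppose in addition that the matrices lie in $\mathcal G_\Lambda$, and take $\gamma=c+1$, with $c$ as in (3). Then
$$e^{-ch}(\lambda^--h)\le r\le e^{ch}\lambda^++h.$$
If $r$ is continuous at $\Gamma$, the length of this interval tends to $0$ with $h$.

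*Proof.* Let $P\in O(d)$ be within $h$ of $Q\in\mathcal Q_h$. By (3), the orthogonal factor $P'$ of $PAB$ is within $ch$ of $Q'$. So any grid point within $h$ of $P'$ belongs to $\mathcal N(Q,A,B)$. With the second estimate of (3), induction gives
$$e^{-jch}(G_w^-)^j\mathbf 1(Q)\le S^j\nu_w(P)\le e^{jch}(G_w^+)^j\mathbf 1(Q).$$
Hence $e^{-ch}g_w^-\le r_w\le e^{ch}\lambda^+$ for $w\in W_h$, and Lemma IV.1 gives the bounds. Convergence follows from Theorem IV.2. ∎

### B. The case of multicones

Under Assumption III.1, it is enough to follow a single vector. As in [4], we suppose that a grid of a cross-section of $K$ is given. Let $K_h$ be an $h$-dense, $h/2$-separated subset of the unit vectors of $K$, so that $|K_h|=O(h^{1-d})$. For $y\in K$, let $[y]\in K_h$ be within $h$ of $y/\|y\|$. Define
$$Gf(x)=\min_A\max_B\ \|xAB\|\,f([xAB]),\qquad x\in K_h .$$

**Theorem IV.4.** Under Assumption III.1, for $n=\lceil1/h\rceil$ and every $x\in K_h$,
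$$\Big|\frac1n\log G^n\mathbf 1(x)-\log r\Big|\le2\kappa h .$$
The function $G^n\mathbf 1$ is computed in $O(|\mathcal A||\mathcal B|h^{-d})$ operations.

*Proof.* By (2), rounding a unit vector of $K$ changes $\log v_j$ by at most $\kappa h$. Induction gives $|\log G^j\mathbf 1-\log v_j|\le j\kappa h$ on $K_h$. Also, $|\log v_n(x)-n\log r|\le\log\kappa\le\kappa$. This proves the estimate.

After sorting $K_h$ into cubical cells of side $h$, each point $[xAB]$ is found in $O(\log(2/h))$ operations. This is done only once. Each of the $n$ iterations then costs $O(|\mathcal A||\mathcal B|h^{1-d})$. ∎

*Remark IV.1.* The same scheme applies to the order-preserving homogeneous maps $T_{ab}$ of [4] under the small cone assumption, if vectors are normalized by a strictly positive linear form. The required continuity of $v_n$ follows from the order relation $y\le(1+\|y-x\|/(\delta\|x\|))x$ for $x,y\in K$. The maximum and minimum of $v_n$ on the cross-section are then within a constant factor of each other. They are respectively submultiplicative and supermultiplicative, so both are comparable to $r^n$.

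### C. Lower bounds

The *strong exponential time hypothesis* (SETH) [13] asserts that there is no $\epsilon>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $n$ variables is decidable in time $O(2^{(1-\epsilon)n})$. Below, the input consists of $h$ and a pair of finite sets of rational matrices. Its bit size is $\ell$, and time is measured in the bit model.

**Theorem IV.5.** Assume SETH, and fix $d\ge2$ and $\epsilon\in(0,1)$.

1. No algorithm approximates $r$ within $h$ in time $\ell^{O(1)}h^{-(d-1-\epsilon)}$, even if all matrix entries lie in $[1/(2d),2/d]$.
2. No algorithm computes a backward $h$-approximation of $r$ in time $\ell^{O(1)}h^{-(\lfloor d^2/4\rfloor-\epsilon)}$.

*Proof.* Take $k=1$ for the first claim and $k=\lfloor d/2\rfloor$ for the second, and put $D=k(d-k)$. Fix an integer $b$. Consider a formula of fixed width in $n=Dm$ variables, with $n$ large. Implicit constants may depend on $d$, $b$ and the width.

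Encode an assignment $z$ by a $k\times(d-k)$ matrix $\xi(z)$, each entry of which is a binary fraction having $m$ of the variables as digits. The map $\xi$ is linear, and the codes of distinct assignments differ by at least $2^{-m}$ in some entry.

For $k\times k$ matrices $t$, put $\Psi(t)=\max(\|t\|,3|\det t|^{1/k})$. We have $\inf_{U\in SL_k(\mathbb Q)}\|tU\|=|\det t|^{1/k}$. By compactness of $\{\Psi=1\}$, there is a finite set $\mathcal U\subset SL_k(\mathbb Q)$ such that every $t$ admits $U\in\mathcal U$ with
$$\|tU\|\le\Psi(t)/2.\tag{4}$$

*Step 1: a protocol.* Split the variables into $b$ groups of size at most $\lceil n/b\rceil$. A *round* proceeds as follows.

- Min picks $U\in\mathcal U$.
- Max picks an assignment $z$, one group per move.
- Min picks a clause.
- Max picks a literal of this clause. He then picks an assignment $z'$ making that literal true, one group per move.
- Min picks a $(d-k)\times k$ matrix $Z$ with one entry $\pm1$ and all others zero.

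Insert forced moves so that the players alternate. A round then has a constant even length $\tau$, and $Z$ is chosen at move $\tau-1$. Rounds are the walks from a root back to itself in a layered graph, whose vertices record only the move number, the clause and the literal. This graph has at most $V=n^{O(1)}$ vertices, where we take $V\ge n$, and $2^{n/b}n^{O(1)}$ edges. Put
$$\theta=V^{-3},\qquad\beta=\theta^{\tau-1}2^{-m},\qquad h=\beta/n .$$

To an edge $e$, attach a matrix $M_e$ with diagonal blocks of sizes $k$ and $d-k$. For move $1$, for move $\tau-1$, and for any other move $j$, respectively, it is
$$\begin{pmatrix}U&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}I&0\\\theta Z&0\end{pmatrix},\qquad\begin{pmatrix}I&\theta^jY\\0&\theta I\end{pmatrix}.$$
Here $Y$ is the contribution of the chosen group to $\Delta=\xi(z)-\xi(z')$, or $0$ if no group is chosen. The product over a round sends any block row $(I,y)$ to
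$$\big(U(I+\theta^{\tau-1}\Delta Z),\,0\big).\tag{5}$$
As $Z$ has rank one, the first block has determinant $1+\theta^{\tau-1}\operatorname{tr}(\Delta Z)$.

*Step 2: enforcing the protocol.* Give the vertices angles $\phi_v\in[0,\phi_0]$ which are pairwise $\Omega(1/V)$ apart. Here $\phi_0$ is a small constant depending on $d$. Let $F_v$ act on each of the $k$ coordinate planes $(i,k+i)$ by a rotation of angle $\phi_v$, and fix any remaining coordinate. The rotation is ordinary if Max moves at $v$, and hyperbolic if Min does. Choosing $\tan(\phi_v/2)$, or $\tanh(\phi_v/2)$, on a rational grid makes $F_v$ rational with $O(\log n)$ bits.

For each edge $e:v\to v'$, give the matrix $F_v^{-1}M_eF_{v'}$ to the player who moves at $v$. This defines a pair $\Gamma$ of bit size $2^{n/b}n^{O(1)}$.

Let $\Gamma'$ be any pair within distance $h$ of $\Gamma$. Each of its matrices has the form $F_v^{-1}\tilde M_eF_{v'}$ with $\tilde M_e=M_e+O(h)$, and each edge has such a representative. Call a move a *jump* if its edge starts at a vertex $v$ other than the endpoint $u$ of the preceding edge.

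Up to bounded factors with bounded inverses at both ends, the product of a play is a product $P$ of factors $H\tilde M_e$, where $H=F_uF_v^{-1}$ (and $H=I$ at the first move). We have $H=I$ except at jumps. The upper left block of $H$ is $\chi I$, where
$$\chi=\cos(\phi_u-\phi_v)\le1-\Omega(V^{-2})\quad\text{at a jump of Max},$$
$$\chi=\cosh(\phi_u-\phi_v)\ge1+\Omega(V^{-2})\quad\text{at a jump of Min}.$$

Set $U=I$ on edges not leaving the root. For $\|y\|\le1$, block multiplication gives
$$(I,y)H\tilde M_e=T\,(I,y'),\qquad T=\chi U+O(\phi_0\|y\|)+O(\theta),\qquad y'=O(\theta),$$
with $T$ invertible because $\phi_0$ is small. Consequently, the first block row of $P$ is $t(I,y)$ with $t=P_{11}$ invertible and $y=O(\theta)$. Each move acts by
$$t\mapsto\chi\,tU(I+O(\theta)).\tag{6}$$

Moreover, for every $\|y\|\le1$, we have $(I,y)P=(t+yP_{21})(I,y')$, with $\|y'\|\le1$ and $t+yP_{21}$ invertible. This forces $\|P_{21}t^{-1}\|<1$, since otherwise a rank-one $y$ would make $I+yP_{21}t^{-1}$ singular. So $\|(I,y)P\|\le4\|t\|$ for all these $y$, and
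$$|\det t|^{1/k}\le\|P\|=O(\|t\|).\tag{7}$$

*Step 3: the value.* Call a complete round *clean* if it contains no jump. Apart from $O(1)$ initial and final moves, the moves outside clean rounds can be charged to jumps, with at most $2\tau$ moves per jump. In a clean round, (5) holds up to $O(h)$.

Suppose that the formula is satisfiable. Max never jumps, and he uses a satisfying assignment $z=z'$ in clean rounds. Each clean round multiplies $|\det t|$ by $1+O(h)$. By (6), a jump of Min and the moves charged to it multiply $|\det t|$ by at least $1$, because $\theta=o(V^{-2})$. By (7),
$$r(\Gamma')\ge1-O(h).$$

Suppose that the formula is unsatisfiable. Min never jumps, and at the root he chooses $U$ as in (4), so that $\Psi(tU)\le\Psi(t)$. In a clean round, he picks a clause violated by $z$. This forces $z'\ne z$, so he can pick $Z$ with $\operatorname{tr}(\Delta Z)\le-2^{-m}$. By (4) and (5), the round multiplies $\Psi(t)$ by at most $1-\Omega(\beta)$. By (6), a jump of Max and the moves charged to it multiply $\Psi(t)$ by at most $1-\Omega(V^{-2})$. Since $\beta\le V^{-2}$, (7) gives
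$$r(\Gamma')\le1-\Omega(\beta).$$

As $h=o(\beta)$, a backward $h$-approximation decides satisfiability. We have $1/h=2^{n/D}n^{O(1)}$. An algorithm running in time $\ell^ah^{-(D-\epsilon)}$, with $a\ge1$, would therefore decide the formula in time $2^{n(1-\epsilon/D+a/b)}n^{O(1)}$. For $b>2aD/\epsilon$, this contradicts SETH, and the second claim follows.

For $k=1$, we have $\mathcal U=\{1\}$. All matrices of $\Gamma$ are then within $O(\phi_0+\theta)$ of $\operatorname{diag}(1,0,\dots,0)$. This projection is similar over $\mathbb Q$ to the matrix with all entries $1/d$. The same change of basis leaves $r(\Gamma)$ unchanged and, for small $\phi_0$, puts all entries in $[1/(2d),2/d]$. This proves the first claim. ∎

## V. Application: games with isotropic controls

Suppose that Min may apply any orthogonal map before each of his moves, so that $\mathcal A=O(d)\mathcal A$. Then $S\nu_w$ is constant on $O(d)$, and so $S\nu_w=r_w\nu_w$. Theorem II.3 reduces the infinite game to a single turn:
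$$r(\mathcal A,\mathcal B)=\max_{w\in W}\ \min_{A\in\mathcal A}\ \max_{B\in\mathcal B}\ \nu_w(AB).$$
For an optimal weight, $\nu_w$ is a strict certificate for every $\lambda\in(0,r)$. Hence $r$ is continuous at every such pair, for arbitrary perturbations of both sets.

For example, let $d=2$ and
$$\mathcal A=O(2)\,\{I,\operatorname{diag}(8,\tfrac12)\},\qquad\mathcal B=O(2)\operatorname{diag}(2,\tfrac12).$$
For $w=(\frac{1+t}2,\frac{1-t}2)$ with $t\in[0,1]$, we have $\nu_w(X)=J_1(X)^t|\det X|^{(1-t)/2}$. The best move of Max doubles the length of the first row and contributes $2^t$. Min contributes either $1$ or, at best, $2^{-t}4^{(1-t)/2}$. Therefore
$$r_w=2^{\min(t,1-t)},\qquad r=\sqrt2 .$$
The only optimal weight is $(\frac34,\frac14)$. Following a single vector ($t=1$), or only the determinant ($t=0$), gives $1$. So the intermediate weights in Theorem II.3 cannot be omitted.

The set $\mathcal A\mathcal B$ contains a matrix with nonreal eigenvalues, so it is not 1-dominated. For a non-dominated set of invertible $2\times2$ matrices, the lower spectral radius is continuous exactly when it equals the bound given by the determinant [3, Corollary 1.1]. Here $r$ is continuous although it exceeds this bound. That criterion therefore does not carry over to two players.

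## VI. Conclusion

The competitive spectral radius of arbitrary real matrices is governed by games on flags. This describes its points of continuity and gives an approximation scheme which converges at all of them. Under nested multicones, the dependence on the matrices is Lipschitz and the cost of approximation is $O(h^{-d})$.

Two gaps remain in the exponents: between $d-1$ and $d$ for positive matrices, and between $\lfloor d^2/4\rfloor$ and $d^2$ in general. We also do not know whether $r$ is locally Lipschitz on an open dense set of pairs. Finally, the reduction to flags uses linearity, so it does not replace the continuity theorem of [4] for general nonexpansive maps.
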